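# One Call or the Whole Model: A Tight Lower Bound for Reducing Global RL to Classic RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In Global Reinforcement Learning (GRL), the reward is a set function of the entire trajectory. De Santi, Prajapat and Krause (2024) optimize such rewards by solving a sequence of classic MDPs. For a monotone submodular reward of curvature $\kappa$, their first MDP already yields a $1-\kappa$ fraction of the optimum. We determine how many MDPs are needed to guarantee more. With $S$ states and $2\le A\le S$ actions, every black-box reduction with ratio $1-\kappa+\varepsilon$ needs $(SA)^{1-o(1)}$ solver calls. This is tight, because that many calls reveal the whole transition model. The bound is unconditional and holds for both submodular and supermodular rewards. It allows the reduction to know the reward completely, to use unlimited computation, and to call an exact solver for any fixed class of objectives of polynomial description length. When $A=S$, the hard instances have constant horizon. The main ingredient is a submodular function that is nearly additive on polynomially many planted trajectories and nearly worthless on every trajectory far from them.

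## 1. Introduction

Many tasks cannot be scored one state at a time. A survey robot learns little from a second visit to a site, while a synthesis procedure may profit from an ingredient only when others are present. Global RL (De Santi et al., 2024) models the first effect with submodular trajectory rewards and the second with supermodular ones.

An attractive way to optimize such rewards is to reuse classic RL. The algorithms GTO and GPO of De Santi et al. replace the global reward by an additive one, pass it to an MDP solver, and use the answer to choose the next additive reward. Their approximation guarantees concern the first iteration. In their experiments, later iterations help considerably, and so does a better choice of additive reward. In the neighbouring setting of Convex RL, iterating in this way provably converges to the optimum (Hazan et al., 2019; Zahavy et al., 2021). This raises the question:

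> *How many classic MDPs must one solve to guarantee more than a single one does?*

We show that one must solve almost as many as there are state-action pairs, however they are chosen. Our contributions are:

- A model of black-box reductions that contains GTO and GPO and also permits state augmentation and non-additive surrogates (Section 3).
- A lower bound of $(SA)^{1-\delta}$ calls, for every $\delta>0$, for beating the one-call ratio by any constant. Elementary upper bounds match both the ratio and the exponent (Section 4).
- A construction of submodular rewards with many planted trajectories of high value, built from a function that recognizes the codewords of any code of large distance (Section 5).

## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$ and $F(v\mid X)=F(X\cup\{v\})-F(X)$.

**Controlled Markov Process (CMP).** A CMP has a set $\mathcal S$ of $S$ states, a set of $A$ actions, a transition model $P$, an initial state $s_0$ and a horizon $H$. Throughout, $n=SA$. A *run* from $(s,t)$ is a sequence $(s_t,a_t,\dots,a_{H-2},s_{H-1})$ with $s_t=s$. There are at most $Z=Hn^H$ runs in total. In a deterministic CMP, a run is *admissible* if it obeys $P$. A *trajectory* is the set of state-time pairs of a run from $(s_0,0)$.

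**Global rewards.** Let $\mathcal V=\mathcal S\times\{0,\dots,H-1\}$. A global reward is a function $F:2^{\mathcal V}\to\mathbb R$. All ours are monotone, with $F(\emptyset)=0$. A policy $\pi$ has value $\mathcal J(\pi)=\mathbb E_{\tau\sim\pi}F(\tau)$, and $\mathcal J^\star$ is the best value of a history-dependent policy.

**Curvature.** $F$ is *submodular* if $F(v\mid X)$ is nonincreasing in $X\subseteq\mathcal V\setminus\{v\}$, and *supermodular* if it is nondecreasing. It has *curvature at most* $\kappa$ if, for all $v$,

$$F(v\mid \mathcal V\setminus\{v\})\ge(1-\kappa)F(\{v\})\quad\text{in the submodular case,}$$
$$F(\{v\})\ge(1-\kappa)F(v\mid \mathcal V\setminus\{v\})\quad\text{in the supermodular case.}$$

A *BP* reward is the sum of a monotone submodular reward and a monotone supermodular reward.

**Diminishing returns.** A function $\Phi:[0,1]^E\to\mathbb R$ has *diminishing returns* if

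$$\Phi(z+h)+\Phi(z+h')\ge\Phi(z)+\Phi(z+h+h')\tag{1}$$

whenever $h,h'\ge0$ and all four points lie in the cube.

## 3. Black-box Reductions for Global RL

In a deterministic CMP, a solver receives an objective and returns the best admissible run. Only the order that the objective induces on runs matters, which suggests the following definition.

**Definition 1 (Planner).** A *planner* is a family $\mathcal O$ of total orders on the set of all runs. Its *description length* is $\log_2|\mathcal O|$. A *call* names an order in $\mathcal O$ and a pair $(s,t)$. The answer is the highest admissible run from $(s,t)$.

**Definition 2 (Reduction).** A *reduction* is a randomized algorithm that knows $S,A,H,s_0$, the planner and the entire function $F$. It learns about $P$ only through adaptively chosen calls, and it outputs a history-dependent policy. Its computation is unrestricted.

The *classic planner* accepts any real local reward $r(t,s,a,s')$ and breaks ties by a fixed order. One call to it can read any chosen transition, so it also simulates rollouts and a generative model. GTO and GPO use the dynamics only through a solver and rollouts, so they are reductions in this sense.

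**Lemma 1 (Classic planners have short descriptions).** The classic planner has description length $O(H^2n^2\log n)$. If each call may also augment the state with a deterministic automaton of its choice with $m_0$ states, the description length is $O(m_0H^2n^2\log(m_0n))$.

The proof is in Appendix A. For $H=O(\log n)$ and large $n$, the classic planner therefore has description length at most $n^3$. An exact optimizer for all objectives computed by circuits of a fixed polynomial size also has polynomial description length.

## 4. Approximation Guarantees and Hardness

### 4.1 What do one call and many calls achieve?

We first record the two benchmarks. The arguments are standard, and Appendix A gives them for completeness.

**Proposition 1 (Benchmarks).**

*i)* Let $F=Q+G$ be a BP reward whose submodular part $Q$ and supermodular part $G$ have curvature at most $\kappa$. Any policy that is optimal for the local reward $r(v)=Q(v\mid\mathcal V\setminus\{v\})+G(\{v\})$ has value at least $(1-\kappa)\mathcal J^\star$.

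*ii)* In a deterministic CMP, $SH(A+1)$ calls to the classic planner suffice to find an optimal policy for any $F$.

*iii)* In a stochastic CMP, suppose that a call returns one sampled run of an optimal policy, and that $F\in[0,1]$ on trajectories. Then $O(nH^5\varepsilon^{-2}\log n)$ calls suffice to reach value $\mathcal J^\star-\varepsilon$ with probability at least $1-1/n$.

### 4.2 Hardness of reducing Global RL

Our main result says that no constant improvement is available between these benchmarks.

> **Theorem 1 (Call complexity of Global RL).** For all $\varepsilon,\delta\in(0,1)$ and every integer $C\ge1$, there are constants $H_0,S_0$ such that for all $S\ge S_0$ and $2\le A\le S$ some horizon $H\le H_0\lceil\log_AS\rceil$ has the following property.
>
> For every planner of description length at most $(SA)^C$ and every $\kappa\in[0,1]$, there is a monotone submodular reward $F$ of curvature at most $\kappa$ for which every reduction making at most $(SA)^{1-\delta}$ calls satisfies
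> $$\mathbb E\,\mathcal J(\pi)\le(1-\kappa+\varepsilon)\,\mathcal J^\star$$
> on some deterministic CMP with $S$ states, $A$ actions, horizon $H$ and $\mathcal J^\star>0$.
>
> The same holds with "supermodular" in place of "submodular".

**Discussion.** Proposition 1 shows that neither the ratio $1-\kappa$ nor the exponent $1$ can be improved. For submodular rewards, the first iterate of GTO is therefore worst-case optimal among all reductions with $(SA)^{1-\delta}$ calls. For BP rewards with curvature bounds $\kappa_Q$ and $\kappa_G$, the optimal ratio is $1-\max\{\kappa_Q,\kappa_G\}$, since either part may be zero. For $\kappa=1$, no constant ratio is possible.

The obstacle is not computational. If $A=S$, the horizon is constant, and an algorithm that sees $P$ finds the optimum with polynomially many evaluations of $F$.

The theorem counts answers that are single runs. A solver that prints an optimal action and value for every state and time can be simulated by $SH$ calls. For $A=S$, such a solver must still be invoked $\Omega(S^{1-2\delta})$ times.

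## 5. Structure of the Hard Instance

The reward favours polynomially many *special* trajectories, all known to the reduction. The dynamics make one of them admissible and hide it among a large number of useless transitions.

For submodular rewards, the difficulty is to make those transitions useless. An agent in a dense graph can hop between special trajectories, and independent choices with the right marginals typically retain a $1-1/e$ fraction of a submodular value. We amplify a small loss along a tree of slowly changing *labels*. The labels take too few values to hide anything, so we tie their benefit to rapidly changing *positions*, whose dynamics are hidden.

### 5.1 Parameters

Let $\gamma$ be the largest power of $1/2$ with $\gamma\le\varepsilon/20$, and let $\alpha=\delta/7$. The following constants depend only on $\varepsilon,\delta,C$, as do the constants hidden in asymptotic notation.

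| Symbol | Value | Role |
|---|---|---|
| $\ell$ | $1/\gamma$ | steps in a segment |
| $p$ | $\lceil (C+3)/(\alpha\gamma)\rceil$ | segments in a phase |
| $R$ | $p\ell$ | steps in a phase |
| $d$ | $48/\gamma^2$ | depth of the tree |
| $\eta$ | $\gamma/d$ | loss per level for special trajectories |
| $\xi$ | given by Lemma 3 for this $\eta$ | relative overlap of codewords |
| $D_0$ | $\lceil (C+2)d/\alpha\rceil$ | dimension of the code |
| $b$ | $\lceil D_0/\xi\rceil$ | length of the code |
| $D$ | $\lceil1/\alpha\rceil$ | dimension of positions |
| $L$ | $b^dR$ | number of rewarded steps |

We assume throughout that $S$, and hence $n$, is sufficiently large. Put $M=n^{C+2}$.

**Codewords.** Take a prime $k\in[n^{\alpha/d},2n^{\alpha/d}]$, so that $k\ge b$ and $k^{D_0}\ge M$. Evaluating polynomials of degree less than $D_0$ at $b$ points of $\mathbb F_k$ gives maps $\sigma_1,\dots,\sigma_M:[b]\to[k]$. Any two of them agree in at most $\xi b$ places.

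**Positions and lines.** Let $K=\lfloor n^{(1/2-2\alpha)/D}\rfloor$ and $\Gamma=(\mathbb Z/\ell K\mathbb Z)^D$. Let $B$ be a largest subset of $\{0,\dots,K-1\}^D$ whose vectors all have the same Euclidean norm. By pigeonhole, $|B|\ge K^{D-2}/D=\Omega(n^{1/2-3\alpha})$. For $1\le j\le\ell$ and $\beta,\beta_1,\dots,\beta_j\in B$,

$$\beta_1+\dots+\beta_j=j\beta\ \text{ in }\Gamma\quad\Longrightarrow\quad\beta_1=\dots=\beta_j=\beta.\tag{2}$$

Indeed, no coordinate wraps around, and a Euclidean ball is strictly convex.

A *line* is a pair $(x,\beta)\in\Gamma\times B$. It stands for the positions $x,x+\beta,\dots,x+(\ell-1)\beta$. The number $N$ of lines satisfies $N=\Omega(n^{1-5\alpha})$ and $N\le n$. A *word* $w=(w^1,\dots,w^p)$ is a sequence of $p$ lines. Concatenating them gives positions $w(1),\dots,w(R)$.

### 5.2 Dynamics

A *step* is a pair $(i,\rho)\in[b]^d\times[R]$, and steps occur in lexicographic order. We call $i$ the *phase*. Each phase consists of $p$ consecutive *segments* of $\ell$ steps, with offsets $0,\dots,\ell-1$. The set of *main states* is

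$$V=\{(i,\rho,\lambda,x):\ (i,\rho)\text{ a step},\ \lambda\in[k]^d,\ x\in\Gamma\cup\{\bot\}\}.$$

The CMP $\mathcal M_\Omega$ is specified by sets of *open* lines $\Omega=(\Omega_1,\dots,\Omega_p)$. To move from $(i,\rho,\lambda,x)$ to the next step $(i',\rho')$, the agent requests labels $\lambda'$ and a position $x'$. The outcome is as follows.

- **Labels.** The $j$-th label stays $\lambda_j$ if $i$ and $i'$ have the same first $j$ coordinates. Otherwise it becomes $\lambda'_j$.
- **Position at the start of a segment.** If $\rho'$ starts a segment, the position becomes $x'$.
- **Position inside a segment.** Otherwise, let $\rho$ have offset $o$ in segment $j$. The position becomes $x'$ if $x,x'\in\Gamma$, the difference $\beta=x'-x$ lies in $B$, and $(x-o\beta,\beta)\in\Omega_j$. In all other cases it becomes $\bot$.

From $s_0$, every request for the first step is granted.

There are $W=k^d(|\Gamma|+1)=O(n^{1/2-\alpha})$ requests. To express them with $A$ actions, make $s_0$ and each main state before the last step the root of its own decision tree. The tree has depth $\Delta=\lceil\log_AW\rceil$ and $\lceil W/A^h\rceil$ nodes at height $h$. Its internal nodes are states, its leaves are the requests, and spare actions duplicate existing ones. The number of states is at most

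$$(LW+1)(\Delta+2W/A)=O\!\left(n^{1/2-\alpha}\log n+n^{1-2\alpha}/A\right)\le S,$$

because $\sqrt n\le S$ and $n/A=S$. We make the main states of the last step absorbing and pad to exactly $S$ states with absorbing ones. The horizon is $H=L\Delta+1\le(L+1)\lceil\log_AS\rceil$.

Starting from $s_0$, each main state can occur at only one time, so we regard $V$ as a subset of $\mathcal V$. Our rewards ignore $\mathcal V\setminus V$. From now on, a trajectory means the set of $L$ main states visited by an admissible run from $(s_0,0)$ in some $\mathcal M_\Omega$.

### 5.3 Hiding a special trajectory

Given words $w_1,\dots,w_M$, define the special trajectories

$$\tau_c=\big\{\big(i,\rho,(\sigma_c(i_1),\dots,\sigma_c(i_d)),w_c(\rho)\big):\ (i,\rho)\text{ a step}\big\},\qquad c\in[M].$$

Write $\Omega+w=(\Omega_j\cup\{w^j\})_{j\in[p]}$. Then $\tau_c$ is admissible in $\mathcal M_{\Omega+w_c}$.

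**Definition 3 (Generic trajectory).** A trajectory with positions $x_{i,\rho}$ is *generic* if, for every phase $i$ and every $c\in[M]$, the equality $x_{i,\rho}=w_c(\rho)$ holds for at most $2\gamma R$ values of $\rho$.

**Lemma 2 (Few calls find only generic trajectories).** For every planner of description length at most $n^C$, there are words $w_1,\dots,w_M$ with the following property. Form each $\Omega_j$ from $u=\lceil n^{1-6\alpha}\rceil$ uniform draws of a line, and draw $c$ uniformly from $[M]$, with all draws independent. Then every reduction making at most $n^{1-\delta}$ calls on $\mathcal M_{\Omega+w_c}$ outputs a policy whose trajectory is generic with probability at least $1-3\gamma$. The reduction may depend on the words.

The proof is in Appendix B.

### 5.4 Rewards

The next lemma provides one level of the tree. It passes values along a codeword almost without loss and loses a definite amount away from the code. The number of codewords is unrestricted.

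**Lemma 3 (Code gate).** For every $\eta\in(0,1/10]$ there is $\xi\in(0,\eta]$ with the following property. Let $\mathcal Y$ be a family of $b$-element subsets of a finite set $E$ whose pairwise intersections have size at most $\xi b$. Then there is a nondecreasing $\Phi:[0,1]^E\to[0,1]$ with diminishing returns such that, for all $z\in[0,1]^E$ and $y\in[0,1]$:

*a)* $\Phi(z)\le\frac1b\sum_ez_e$.

*b)* $\Phi(y\mathbf 1_Y)\ge y-\eta$ for every $Y\in\mathcal Y$.

*c)* $\Phi(y\mathbf 1_{Y_0})\le y-y^2/24$ for every $b$-element set $Y_0$ that meets each member of $\mathcal Y$ in at most $2b/3$ elements.

Take $E=[b]\times[k]$. For $\mathcal C\subseteq[M]$, let $\Phi_{\mathcal C}$ be the gate for the graphs of the maps $\sigma_c$ with $c\in\mathcal C$. Consider the tree whose nodes are the strings over $E$ of length at most $d$. For a set $U$ of leaves, put

$$f^{\mathcal C}_\nu(U)=\mathbf 1[\nu\in U]\ \text{ at a leaf }\nu,\qquad f^{\mathcal C}_\nu(U)=\Phi_{\mathcal C}\big((f^{\mathcal C}_{\nu e}(U))_{e\in E}\big)\ \text{ at an internal node }\nu.$$

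Let $f^{\mathcal C}$ be the function at the root. The *leaf of* a main state $(i,\rho,\lambda,x)$ is $((i_1,\lambda_1),\dots,(i_d,\lambda_d))$.

Let $T\subseteq\Gamma$ contain each position independently with probability $\gamma$. For $X\subseteq V$, let $X_{\rho,T}$ be the set of leaves of those states in $X$ that have second coordinate $\rho$ and position in $T$. Define

$$Q(X)=\frac{b^d}{\gamma}\sum_{\rho=1}^R\mathbb E_T\Big[f^{\mathcal C(\rho,T)}(X_{\rho,T})\Big],\qquad \mathcal C(\rho,T)=\{c:w_c(\rho)\in T\}.\tag{3}$$

The same set $T$ decides which states count and which codewords the gates accept. Along $\tau_c$, the states count exactly when $\sigma_c$ is accepted. For a trajectory that copies the labels of $\tau_c$ but not its positions, the two events are independent, which costs a factor $\gamma$.

**Lemma 4 (Separating rewards).** For any choice of words, the function $Q$ in (3) is submodular, and there is a supermodular $G:2^V\to\mathbb R$, such that each $F_0\in\{Q,G\}$ satisfies:

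*a)* $F_0(\emptyset)=0$, and all marginal gains lie in $[0,1]$.

*b)* $F_0(\tau_c)\ge(1-4\gamma)L$ for every $c$.

*c)* $F_0(\tau)\le7\gamma L$ for every generic trajectory $\tau$.

Lemmas 3 and 4 are proved in Appendices C and D. Appendix E derives Theorem 1 by mixing $F_0$ with an additive reward.

## 6. Related Work

**Global and submodular RL.** The closest work is De Santi et al. (2024), who adapt the semi-gradient method of Iyer et al. (2013a). Their hardness statement concerns polynomial time and supermodular curvature, and gives no bound for submodular rewards. Prajapat et al. (2024) rule out constant ratios for submodular rewards under a complexity assumption. With explicit dynamics, Rohwedder and Zenklusen (2026) obtain an $O(\log H)$-approximation in quasi-polynomial time, and Belgi and Nutov (2026) obtain a logarithmic approximation in polynomial time for the deterministic case. These results concern computation. We know of no earlier lower bound on solver calls for a fully known global reward.

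**Convex RL and linear oracles.** The reductions of Hazan et al. (2019) and Zahavy et al. (2021) use a number of calls governed by the accuracy and the regularity of the objective. Lower bounds for linear optimization oracles in convex optimization (Jaggi, 2013; Grimmer and Liu, 2026) accordingly concern rates of convergence. Theorem 1 shows that bounded curvature gives no comparable convergence.

**Hard set functions.** Smooth functions that conceal a good solution go back to Mirrokni et al. (2008) and Vondrák (2013). Lemma 3 is in this spirit, but handles an entire code of overlapping good sets. Balcan and Harvey (2018) plant many sets of *low* rank in a matroid, and our supermodular reward is a direct adaptation of their construction. Mixing with an additive function to control curvature follows Iyer et al. (2013b) and Bai and Bilmes (2018). Layered compositions of submodular functions are studied by Bilmes and Bai (2017).

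**Other ingredients.** Amplifying a quadratic loss along a tree comes from lower bounds for group Steiner trees (Halperin et al., 2003; Halperin and Krauthgamer, 2003). Property (2) is the sphere argument of Behrend (1946), and Hesse (2003) used convexity in a similar way to build graphs with unique paths. The sampling step in Lemma 2 follows the idea of Newman (1991). To our knowledge, the code gate and the coupling in (3) are new.

## 7. Conclusion

In the worst case, a black-box reduction from Global RL to classic RL obtains the curvature ratio from one call and gains no further constant until it has made nearly enough calls to learn the model. Guarantees that explain the observed benefit of iterating must therefore use more than curvature.

Two questions remain. For fixed $\delta$ and $C$, our construction has $H_0=\exp(O(\varepsilon^{-2}\log(2/\varepsilon)))$, and we do not know the best dependence on $\varepsilon$. Our rewards are also built for the purpose, and the call complexity of specific families, such as coverage or mutual information, is open.

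## Appendix A. Proofs for Sections 3 and 4.1

**Proof of Lemma 1.** The difference between the returns of two runs is a linear form in the reward vector, which has dimension at most $HS^2A\le Hn^2$. The induced order is determined by the signs of at most $Z^2$ such forms. An arrangement of $a$ hyperplanes in dimension $h$ has at most $\sum_{j\le h}2^j\binom aj\le(2a+1)^h$ sign patterns. Since $\log Z=O(H\log n)$, the first bound follows.

An automaton with $m_0$ states that reads $(t,s,a,s')$ is described by $O(m_0Hn^2\log(2m_0))$ bits. For each automaton, the same argument applies in dimension $m_0Hn^2$. ∎

**Proof of Proposition 1.** *i)* For any $X$, telescoping gives

$$\sum_{v\in X}Q(v\mid\mathcal V\setminus\{v\})\le Q(X)\le\sum_{v\in X}Q(\{v\}),$$

and the reverse inequalities hold for $G$. The curvature bounds then give $(1-\kappa)F(X)\le\sum_{v\in X}r(v)\le F(X)$. Take expectations and use the optimality of the policy for $r$.

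*ii)* Explore the time-extended graph from $(s_0,0)$. For a pair $(s,t)$ known to be reachable, put reward $2$ on $(s,t)$, reward $1$ on every $(s',t+1)$ not yet known to be its successor, and reward $0$ elsewhere. The answer passes through $(s,t)$. It either reveals a new successor, with an action leading there, or certifies that none remains. This takes at most $A+1$ calls per pair. Finally, maximize $F$ over the paths of the recovered graph.

*iii)* A call from $(s,0)$ that rewards only the first action $a$ yields a sample of $P(\cdot\mid s,a)$. Let $\zeta=\varepsilon/(2H^2)$, and form an empirical model from $O(\zeta^{-2}H\log n)$ samples per state-action pair.

The true optimal values of histories lie in $[0,1]$ and do not depend on the samples. Apply Hoeffding's inequality and a union bound over the at most $Hn^H$ history-action pairs. With probability at least $1-1/n$, every one-step expectation of these values is estimated within $\zeta$. By backward induction, the optimal action values of the two models then differ by at most $H\zeta$. The empirically optimal policy loses at most $2H\zeta$ per step, and hence at most $\varepsilon$ in total. ∎

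## Appendix B. Proof of Lemma 2

Let $q=\lfloor n^{1-7\alpha}\rfloor$. We may assume that exactly $q$ calls are made.

**Step 1: choosing the words.** A *record* consists of a tuple $\Omega$, a list of $q$ calls, and a run $\omega$ from $(s_0,0)$ that is admissible in $\mathcal M_\Omega$. A word $w$ *disturbs* the record if some listed call has different answers in $\mathcal M_\Omega$ and $\mathcal M_{\Omega+w}$, or if $\omega$ is not admissible in $\mathcal M_{\Omega+w}$. The number of records is at most

$$2^{pN}\,\big(2^{n^C}SH\big)^q\,Z=\exp\big(O(n^{C+1})\big).$$

Draw $w_1,\dots,w_M$ independently and uniformly. For a fixed record, Hoeffding's inequality shows that

$$\frac1M\,|\{c:w_c\text{ disturbs the record}\}|\le\Pr_{w\text{ uniform}}[w\text{ disturbs the record}]+\gamma\tag{4}$$

fails with probability at most $\exp(-2\gamma^2n^{C+2})$. Hence some choice of words satisfies (4) for all records. Fix that choice.

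Now fix a reduction, which may depend on the words. By conditioning on its random bits and those of its output policy, assume that both are deterministic. Let $\mathsf{rec}(\Omega)$ be the record formed by $\Omega$, the calls made on $\mathcal M_\Omega$, and the run of the resulting policy in $\mathcal M_\Omega$.

**Step 2: a uniform word is rarely noticed.** The successor of a state-action pair depends on $\Omega$ through at most one condition of the form $(x,\beta)\in\Omega_j$. We say that a run containing this pair *tests* that line in segment $j$. Let $\mathcal L_j(\Omega)$ be the set of lines tested in segment $j$ by the $q$ answers and the final run, when the reduction is executed on $\mathcal M_\Omega$. Then $|\mathcal L_j(\Omega)|\le(q+1)H$.

We claim that if $w$ disturbs $\mathsf{rec}(\Omega)$, then for some $j$,

$$w^j\notin\Omega_j\quad\text{and}\quad w^j\in\mathcal L_j(\Omega)\cup\mathcal L_j(\Omega+w).\tag{5}$$

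If no answer changes, the final run has become inadmissible, so it tests a newly opened line. Otherwise, consider the first call whose answer changes. Both executions make this call. If neither answer tested a newly opened line, both answers would be admissible in both CMPs. Each would then be at least as high as the other in the same total order, so they would coincide. This proves the claim.

Let $w$ be uniform and independent of $\Omega$. Then $\Pr[w^j\in\mathcal L_j(\Omega)]\le(q+1)H/N$.

For the other part of (5), condition on the $p$ multisets obtained by adding $w^j$ to the $u$ draws that form $\Omega_j$. These multisets determine $\Omega+w$, and hence $\mathcal L_j(\Omega+w)$. By exchangeability, $w^j$ is a uniform choice among the $u+1$ entries of its multiset. The condition $w^j\notin\Omega_j$ says that the chosen line has multiplicity one. Therefore

$$\Pr[w^j\notin\Omega_j,\ w^j\in\mathcal L_j(\Omega+w)]\le\frac{(q+1)H}{u+1}.$$

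Summing over $j$, a uniform word disturbs $\mathsf{rec}(\Omega)$ with probability $O(n^{-\alpha}\log n)\le\gamma$. By (4), the word $w_c$ does so with probability at most $2\gamma$. When it does not, the reduction receives the same answers on $\mathcal M_{\Omega+w_c}$ as on $\mathcal M_\Omega$, and its policy follows the same run. That run is admissible in $\mathcal M_\Omega$.

**Step 3: all trajectories of $\mathcal M_\Omega$ are usually generic.** Call $\Omega$ *sparse* if, for every $c$, fewer than $\gamma p$ indices $j$ have $w_c^j\in\Omega_j$. For fixed $c$, these $p$ events are independent and each has probability at most $u/N=O(n^{-\alpha})$. So $\Omega$ fails to be sparse with probability at most

$$M\,2^p\,(u/N)^{\gamma p}=O\big(n^{C+2-\alpha\gamma p}\big)=O(1/n)\le\gamma.$$

Let $\Omega$ be sparse. Fix a trajectory of $\mathcal M_\Omega$, a phase and an index $c$. Suppose that in segment $j$ the positions agree with the line $w_c^j=(x,\beta)$ at two offsets $o<o'$. The position $\bot$ persists until the end of a segment, so all moves between these offsets were granted. Their directions lie in $B$ and sum to $(o'-o)\beta$. By (2), the move from $x+o\beta$ has direction $\beta$, and granting it requires $(x,\beta)\in\Omega_j$.

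Thus a segment with $w_c^j\notin\Omega_j$ contains at most one agreement. The phase contains at most $\gamma p\ell+p=2\gamma R$ agreements, so the trajectory is generic. Together with Step 2, the total failure probability is at most $3\gamma$. ∎

## Appendix C. Proof of Lemma 3

**Step 1: definition.** Fix a nondecreasing $C^2$ function $\psi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\eta/2]$ and $1$ on $[\eta,\infty)$. Let $K_\psi\ge1$ bound $|\psi'|$ and $|\psi''|$; one can take $K_\psi=O(\eta^{-2})$. Define $g$ by $g(0)=g'(0)=0$ and $g''(\theta)=2\psi(\theta/2)$. Then $g$ is nondecreasing, vanishes on $[0,\eta]$, and satisfies

$$0\le g''\le2,\qquad \max\{\theta-2\eta,0\}^2\le g(\theta)\le\theta^2.$$

Set $\Lambda=\lceil8/\eta\rceil$ and $\xi=\eta/(6K_\psi^2\Lambda^2)$. For $z\in[0,1]^E$ and distinct $Y,Y'\in\mathcal Y$, write

$$m=\frac1b\sum_{e\in E}z_e,\qquad\theta_Y=\frac1b\sum_{e\in Y}z_e,\qquad\theta_{YY'}=\frac1b\sum_{e\in Y\cap Y'}z_e\le\xi.$$

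With the first sum taken over unordered pairs of distinct members, define

$$\Psi=\sum_{\{Y,Y'\}}\psi(\theta_Y)\psi(\theta_{Y'})\,\theta_{YY'}^2,\qquad \Phi_0=m-\frac18\Big[(1+\eta)m^2-\sum_Yg(\theta_Y)+\Psi\Big].$$

The terms $g(\theta_Y)$ cancel the quadratic loss along members of $\mathcal Y$. Where several members overlap they cancel too much, and $\Psi$ is the inclusion–exclusion correction.

**Step 2: few members matter when $m\le3$.** Call $Y$ *active* if $\theta_Y\ge\eta/2$. Terms involving an inactive member vanish near $z$. For any subfamily, Bonferroni's inequality gives

$$\sum_Y\theta_Y\le m+\sum_{\{Y,Y'\}}\theta_{YY'}.\tag{6}$$

If $\Lambda$ members were active, (6) would give $m\ge\Lambda\eta/2-\Lambda^2\xi/2>3$. So for $m\le3$ fewer than $\Lambda$ members are active. In particular, $0\le\Psi\le\Lambda^2\xi^2/2\le\eta$.

**Step 3: derivatives when $m\le3$.** Write $\partial_e$ for $b$ times the partial derivative in $z_e$. For one pair, let $\varphi=\psi(\theta_Y)\psi(\theta_{Y'})$. Then $|\partial_e\varphi|\le2K_\psi$ and $|\partial_e\partial_{e'}\varphi|\le4K_\psi^2$. The product rule gives

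$$|\partial_e(\varphi\,\theta_{YY'}^2)|\le2K_\psi\xi^2+2\xi\le4K_\psi\xi,$$

$$\big|\partial_e\partial_{e'}(\varphi\,\theta_{YY'}^2)-2\varphi\,\mathbf 1[e,e'\in Y\cap Y']\big|\le4K_\psi^2\xi^2+8K_\psi\xi\le12K_\psi^2\xi.$$

Summed over at most $\Lambda^2/2$ active pairs, each bound is at most $\eta$. Hence

$$\partial_e\Phi_0\ge1-\tfrac18\big[6(1+\eta)+\eta\big]>0.$$

For $e,e'\in E$, possibly equal, let $j$ be the number of members $Y$ that contain both and have $\theta_Y>\eta$. Only these members contribute to $\partial_e\partial_{e'}\sum_Yg(\theta_Y)$, and every pair of them has $\varphi=1$. Since $j-\binom j2\le1$ for every integer $j\ge0$,

$$8\,\partial_e\partial_{e'}\Phi_0\le-2(1+\eta)+2j-2\binom j2+\eta\le-\eta.$$

By integration, $\Phi_0$ is nondecreasing and satisfies (1) on the region $m\le3$. The same holds for $\min\{1,\Phi_0\}$, since composing with a nondecreasing concave function preserves this pair of properties.

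**Step 4: extension to the cube.** For $2\le m\le3$ we have $\Phi_0\ge m-(1.1m^2+0.1)/8>1$. We may therefore consistently define $\Phi=\min\{1,\Phi_0\}$ for $m\le3$ and $\Phi=1$ for $m\ge2$.

Monotonicity and (1) follow by telescoping from the case where $m(h),m(h')\le1/2$. In that case, either $m(z)\ge2$ and all four values equal $1$, or all four points lie in the region $m\le3$. So $\Phi$ has both properties on the whole cube. Since $\Phi(0)=0$, its values lie in $[0,1]$.

**Step 5: the three bounds.**

*a)* For $m\le3$, the function $t\mapsto\Phi_0(tz)$ is concave on $[0,1]$, vanishes at $0$, and has derivative $m$ there. Thus $\Phi(z)\le m$. For $m>3$ the bound is trivial.

*b)* At $z=y\mathbf 1_Y$ we have $m=\theta_Y=y$ and $y^2-g(y)\le4\eta$. Therefore $\Phi_0\ge y-(\eta+4\eta+\eta)/8\ge y-\eta$.

*c)* At $z=y\mathbf 1_{Y_0}$ we have $m=y$, $\theta_Y\le2y/3$ and $\theta_{YY'}\le\xi y$. By (6), the active members satisfy $\sum\theta_Y\le(1+\eta)y$. Hence $\sum_Yg(\theta_Y)\le\frac23(1+\eta)y^2$. As $\Psi\ge0$, this gives $\Phi_0\le y-y^2/24$. ∎

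## Appendix D. Proof of Lemma 4

### D.1 The submodular reward

**Submodularity and (a).** We show by induction on height that each $f^{\mathcal C}_\nu$ is monotone and submodular. This is clear at leaves, and monotonicity is preserved by composition.

Let $U\subseteq U'$, and let $v\notin U'$ be a leaf. Let $z\le z'$ be the vectors of child values at $U$ and $U'$. Let $h$ and $h'$ be their increments on adding $v$. By induction, $h\ge h'\ge0$. Monotonicity and (1) give

$$\Phi_{\mathcal C}(z+h)-\Phi_{\mathcal C}(z)\ge\Phi_{\mathcal C}(z+h')-\Phi_{\mathcal C}(z)\ge\Phi_{\mathcal C}(z'+h')-\Phi_{\mathcal C}(z'),$$

which completes the induction.

Each state contributes at most one fixed leaf to $X_{\rho,T}$. So every term of (3) is monotone and submodular in $X$, and hence so is $Q$. By Lemma 3(a), $f^{\mathcal C}(U)\le b^{-d}|U|$. A single state affects only one value of $\rho$, and its position lies in $T$ with probability at most $\gamma$. Thus $Q(\emptyset)=0$ and $Q(\{v\})\le1$, so all marginal gains lie in $[0,1]$.

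**The tree of a trajectory.** Call a node *visited* by $\tau$ if it is a prefix of the leaf of a state in $\tau$. The first $j$ labels stay fixed as long as $i_1,\dots,i_j$ do. Hence each phase has exactly one leaf, and the visited children of a visited internal node $\nu$ form the graph of a map $\sigma_\nu:[b]\to[k]$.

**Proof of (b).** For $\tau_c$, every map $\sigma_\nu$ equals $\sigma_c$. Fix $\rho$. With probability $\gamma$ we have $w_c(\rho)\in T$. In that event, $c\in\mathcal C(\rho,T)$ and $(\tau_c)_{\rho,T}$ contains all visited leaves. By Lemma 3(b) and monotonicity, a visited node of height $h$ then has value at least $1-h\eta$. Thus

$$Q(\tau_c)\ge b^dR\,(1-d\eta)=(1-\gamma)L.$$

**Proof of (c).** Let $\tau$ be generic, with positions $x_{i,\rho}$. For a visited internal node $\nu$, let $c(\nu)$ be the index $c$ for which $\sigma_c$ agrees with $\sigma_\nu$ in more than $2b/3$ places, if one exists. It is unique because $\xi<1/3$, and it does not depend on $\rho$ or $T$.

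Fix $\rho$ and $T$, and write $\mathcal C=\mathcal C(\rho,T)$. Call a visited internal node $\nu$ *accepted* if $c(\nu)$ exists and lies in $\mathcal C$, and *rejected* otherwise. Split $\tau_{\rho,T}=U^+\cup U^-$, where $U^+$ consists of the leaves with at least $d/2$ accepted ancestors. By subadditivity,

$$f^{\mathcal C}(\tau_{\rho,T})\le b^{-d}|U^+|+f^{\mathcal C}(U^-).\tag{7}$$

*The set $U^-$ has little value.* Define $y_0=1$ and $y_{j+1}=y_j-y_j^2/24$. Then $1/y_{j+1}\ge1/y_j+1/24$, so $y_{d/2}\le48/d=\gamma^2$.

We claim that $f^{\mathcal C}_\nu(U^-)\le y_j$ whenever $\nu$ is visited and every leaf of $U^-$ in the subtree of $\nu$ has at least $j$ rejected ancestors in that subtree. The case $j=0$ is trivial. For $j\ge1$ we use induction on height, noting that unvisited children have value $0$.

- If $\nu$ is a leaf, the hypothesis forces $\nu\notin U^-$, so its value is $0$.
- If $\nu$ is accepted, its $b$ visited children have value at most $y_j$, and Lemma 3(a) applies.
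- If $\nu$ is rejected, its visited children have value at most $y_{j-1}$. Moreover, $\sigma_\nu$ agrees with each $\sigma_c$, $c\in\mathcal C$, in at most $2b/3$ places. Monotonicity and Lemma 3(c) bound the value by $y_j$.

At the root, the claim gives $f^{\mathcal C}(U^-)\le\gamma^2$.

*The set $U^+$ is small on average.* Let $\nu$ be an ancestor of the leaf of phase $i$ for which $c(\nu)$ exists. Then

$$\Pr_T[x_{i,\rho}\in T\text{ and }\nu\text{ is accepted}]\le\gamma^2+\gamma\,\mathbf 1[x_{i,\rho}=w_{c(\nu)}(\rho)].$$

Since $\tau$ is generic, the sum of these probabilities over $\rho$ is at most $3\gamma^2R$. If $c(\nu)$ does not exist, the probabilities are $0$. The leaf has $d$ ancestors, and it lies in $U^+$ only if at least $d/2$ of these events occur. By Markov's inequality, summed over the $b^d$ phases,

$$\sum_\rho\mathbb E_T|U^+|\le b^d\cdot\frac2d\cdot d\cdot3\gamma^2R=6\gamma^2L.$$

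Substituting both bounds into (7) and (3) gives $Q(\tau)\le6\gamma L+\gamma L=7\gamma L$.

### D.2 The supermodular reward

Two distinct special trajectories share at most $\xi L$ states, because their first labels agree in at most a $\xi$ fraction of the phases. For $X\subseteq V$ and $I\subseteq[M]$, put

$$\chi(X,I)=\Big|X\cup\bigcup_{c\in I}\tau_c\Big|-(1-4\gamma)L\,|I|.$$

This is a coverage function minus an additive function, so it is jointly submodular in $(X,I)$. Since $\xi\le\eta\le4\gamma^2$, every $I$ with $|I|\le1/\gamma$ satisfies

$$\chi(X,I)\ge\chi(\emptyset,I)\ge4\gamma L|I|-\xi L|I|^2/2\ge2\gamma L|I|.\tag{8}$$

Define

$$\varrho(X)=\min\Big\{L,\ \min_{|I|\le1/(2\gamma)}\chi(X,I)\Big\},\qquad G(X)=|X|-\varrho(X).$$

We have $\varrho(\emptyset)=0$, and the marginal gains of $\varrho$ lie in $[0,1]$. This gives (a).

By (8), $\chi(X,I)\ge L$ whenever $1/(2\gamma)<|I|\le1/\gamma$. Hence $\varrho(X)\le\chi(X,I)$ for all $I$ with $|I|\le1/\gamma$.

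To show that $\varrho$ is submodular, take sets $X,X'$. If either has value $L$, the submodular inequality follows from monotonicity and $\varrho\le L$. Otherwise, let $I,I'$ attain the two minima. Since $|I\cup I'|\le1/\gamma$,

$$\varrho(X)+\varrho(X')\ge\chi(X\cup X',I\cup I')+\chi(X\cap X',I\cap I')\ge\varrho(X\cup X')+\varrho(X\cap X').$$

Hence $G$ is supermodular.

Taking $I=\{c\}$ gives $\varrho(\tau_c)\le4\gamma L$, which proves (b). A generic trajectory $\tau$ shares at most $2\gamma L$ states with each $\tau_c$. By (8), every $I$ with $|I|\le1/(2\gamma)$ then satisfies

$$\chi(\tau,I)\ge\chi(\emptyset,I)+L-2\gamma L|I|\ge L.$$

Thus $G(\tau)=0$, which proves (c). ∎

## Appendix E. Proof of Theorem 1

Take the states, actions and horizon of Section 5.2, with $H_0=L+1$. These do not depend on the planner. Given the planner, take the words of Lemma 2. Let $F_0$ be $Q$ in the submodular case and $G$ in the supermodular case, and put

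$$F(X)=(1-\kappa)\,|X\cap V|+\kappa\,F_0(X\cap V).$$

By Lemma 4(a), adding a new element of $V$ increases $F$ by an amount in $[1-\kappa,1]$. All other elements have marginal gain $0$. So $F$ is monotone, has the required type, and has curvature at most $\kappa$.

Consider the random CMP $\mathcal M_{\Omega+w_c}$ of Lemma 2. The trajectory $\tau_c$ is admissible, so Lemma 4(b) gives $\mathcal J^\star\ge(1-4\gamma)L$ for every outcome.

Every trajectory has value at most $L$. By Lemma 4(c), a generic trajectory has value at most $(1-\kappa+7\gamma)L$. By Lemma 2, a reduction with at most $n^{1-\delta}$ calls therefore has expected value at most $(1-\kappa+10\gamma)L$, averaged over the CMP. The same bound holds for at least one CMP in the support. For that CMP,

$$\frac{\mathbb E\,\mathcal J(\pi)}{\mathcal J^\star}\le\frac{1-\kappa+10\gamma}{1-4\gamma}\le1-\kappa+\frac{14\gamma}{1-4\gamma}\le1-\kappa+\varepsilon.\qquad∎$$
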